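# Arithmetic in the dominance order of uniform chains of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform chains are increasing sequences of strategies described by one automaton with a countdown. Basset, Jecker, Pauly, Raskin and Van den Bogaard introduced them as a substitute for admissible strategies, and showed that dominance between two of them is decidable in polynomial time in generalised safety/reachability games.

We study what happens when quantifiers are added. In one fixed win/lose game with five vertices, the first-order theory of uniform chains under dominance is many-one equivalent to true arithmetic. In the same game, both the theory of finite memory strategies and the theory of all chains of such strategies are decidable. In every generalised safety/reachability game, first-order questions about given uniform chains remain decidable if the quantifiers range only over finite memory strategies.

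## 1 Introduction

A player who knows nothing about her opponent still has a reason to avoid dominated strategies. In perfect information games with boolean $\omega$-regular objectives, she can always move to an undominated one [3]. With three payoffs this can fail: trying a move $n+1$ times may beat trying it $n$ times, while trying it forever is unsafe.

Basset et al. [2] therefore compare *chains* of strategies. To make these accessible to algorithms, they single out the *uniform* chains, whose $n$-th member is obtained by starting the counter of a fixed automaton at $n$. For generalised safety/reachability games, they decide in polynomial time whether an automaton realizes a chain, and whether one uniform chain dominates another. They leave further algorithmic questions, and the general study of these automata, to future work.

Many further questions quantify over chains. One may ask whether two uniform chains have a uniform upper bound, whether there is a least one, or whether a third lies strictly between them. These are all first-order properties of the dominance order. Since the objects are finite automata with a counter that can only decrease, one might hope for a single algorithm covering all such properties. We show that there is none.

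**Our contributions.** We consider a five-vertex game in which the antagonist spells a word and the protagonist accepts or rejects it (Definition 1). The first-order theory of its uniform chains, with dominance as the only relation and without constants, is many-one equivalent to the theory of $(\mathbb N,+,\times)$ (Theorem 14). No computable structure has a harder theory. Moreover, every arithmetical set reduces to a single first-order question about given automata (Corollary 15). With one strategy as a constant, the lower bound transfers to a variant of the *Help-me?* game of [2] (Corollary 16).

The proof has two parts. First, an automaton has to spend its counter before it knows how the word continues. This limitation makes the topology of infinite words definable from the order alone (Lemma 6). Second, an automaton can decide afterwards how much of the word should have been counted. This lets uniform chains encode arbitrary finite functions (Lemma 12), which we read by a forcing argument.

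Three decidability results locate the source of the hardness. In any generalised safety/reachability game, we may quantify over finite memory strategies and use uniform chains as constants (Theorem 17). In the five-vertex game, the theory of *all* chains of finite memory strategies is decidable (Proposition 18). So is the theory of uniform chains if the antagonist has one letter instead of two (Proposition 19).

**Related work.** The closest work is [2] and its sequel by Pauly [10]. The latter extends decidability of dominance to $\omega$-regular payoffs, and treats quantification over the initial counter values of fixed automata. Our quantifiers range over the automata themselves. Handling quantification over single strategies with tree automata is a familiar technique, used for admissibility in [3]; see [7] for a recent decidable logic with strategy quantifiers. Theorem 17 adds chain constants to this technique.

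A chain of languages is a cost function in the sense of [5]. Monadic second-order logic with an unboundedness quantifier is undecidable [4], but that proof uses non-regular sets, which are not available here. Nies [9] interprets arithmetic in lattices of computably enumerable ideals of certain Boolean algebras. Our ideals, in contrast, have finite-state descriptions and decidable inclusion.

The idea of interpreting arithmetic through a forcing relation is due to Shelah and Gurevich [14, 6]. We use model-theoretic forcing [1], with a regular version of Laver's trees [8] as conditions.

## 2 Background

### 2.1 Games and uniform chains

We follow [2]. A *generalised safety/reachability game* $\mathcal G$ is played from an initial vertex of a finite graph, whose vertices are divided between a protagonist and an antagonist. Some vertices are *leaves*. They have only a self-loop and carry an integer payoff for the protagonist. A play that reaches no leaf pays $0$. For strategies of the protagonist, $\sigma\preceq\tau$ means that $\tau$ obtains at least the payoff of $\sigma$ against every strategy of the antagonist.

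A *chain* is a sequence $\sigma_0\preceq\sigma_1\preceq\cdots$ of finite memory strategies. We write $(\sigma_n)\sqsubseteq(\tau_n)$, and say that the first chain is *below* the second, if for every $n$ there is an $m$ with $\sigma_n\preceq\tau_m$. Chains that are below each other are identified. A strategy is identified with the corresponding constant chain.

A *parameterized automaton* is a deterministic Mealy automaton with a counter. It reads the vertices of a history one at a time, and outputs a move when it reads a vertex of the protagonist. Some states are *counter-access states*. From such a state it takes a *green* transition, which decrements the counter, if the counter is positive, and a *red* transition if the counter is zero. Transitions from other states ignore the counter.

Each initial counter value $n$ yields a finite memory strategy $\sigma_n$. If $(\sigma_n)$ is a chain, it is called *uniform*. We write $\mathcal U(\mathcal G)$ for the set of uniform chains, ordered by $\sqsubseteq$.

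We will also use the *free run* of an automaton, in which the counter is always treated as positive. The run from $n$ agrees with the free run until the latter takes its $(n+1)$-th green transition.

### 2.2 Logic and topology

*True arithmetic* is the first-order theory of $(\mathbb N,<,+,\times)$. Let $\mathrm{PA}^-$ be the finite set of axioms for non-negative parts of discretely ordered rings. In its models every non-zero element has a predecessor. Hence $\mathbb N$ is its only model without an infinite descending sequence.

Put $\Sigma=\{a,b\}$, and give $\Sigma^\omega$ the product topology. For $K\subseteq\Sigma^\omega$, let $\partial K$ be the set of accumulation points of $K$. For $Y\subseteq\Sigma^*$, let
$$\lim Y=\{\rho\in\Sigma^\omega \mid \text{every prefix of $\rho$ is a prefix of a word in } Y\}.$$
This set is closed. An ultimately periodic word $xy^\omega$ is called a *point*. By the pumping lemma, every infinite regular language contains a set $xy^*z$ with $y\ne\varepsilon$, and $\lim xy^*z=\{xy^\omega\}$.

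Section 5 uses two theorems of Rabin.

- **(R1)** For finite $V$, monadic second-order logic (MSO) on the tree $V^*$ is decidable, uniformly in $V$. The definable subsets of $V^*$ are the regular ones, and every satisfiable formula is satisfied by regular sets [11, 12].
- **(R2)** It is decidable whether a sentence with quantifiers over elements and over ideals holds in all countable Boolean algebras [11].

## 3 Uniform chains of languages

### 3.1 The spelling game

**Definition 1.** The *spelling game* $\mathcal W$ has vertices $a,b,q,\ell_0,\ell_1$ and starts in $a$. The antagonist owns $a$ and $b$, and can move from either to $a$, $b$ or $q$. The protagonist owns $q$, and can move to the leaf $\ell_0$ with payoff $0$ or the leaf $\ell_1$ with payoff $1$.

The protagonist chooses only at the histories $awq$ with $w\in\Sigma^*$. We identify a strategy with the language of those $w$ for which it chooses $\ell_1$. Finite memory strategies are then regular languages, and $\preceq$ is inclusion. In Sections 3 and 4, *language* always means *regular language*. A language is below a chain $(L_n)$ iff it is contained in some $L_n$.

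Given an automaton realizing a chain $(L_n)$, put $L_\infty=\bigcup_nL_n$. Let $g(w)$ be the number of green transitions of the free run on $awq$.

**Lemma 2.**

1. $L_\infty$ is the set of words accepted by the free run. If $w\in L_\infty$ and $g(w)\le n$, then $w\in L_n$.
2. Let $y\neq\varepsilon$. If the free run along $xy^\omega$ has finitely many green transitions, then $g$ is bounded on $xy^*z$ for every $z$. Otherwise $g(xy^iz)\to\infty$ for every $z$, and from any initial value the counter is zero after $xy^i$ for all large $i$.
3. For every language $Z$, the sets $(L_n\setminus Z)\cup\{w\in Z\mid g(w)\le n\}$ form a uniform chain.

*Proof.* The run from $n$ on $awq$ takes no red transition iff $g(w)\le n$, and in that case it is the free run. As $(L_n)$ is increasing, this gives (1). For (2), note that $g(xy^iz)$ exceeds the number of green transitions up to the end of $xy^i$ by at most $|z|+1$. For (3), take the product with a finite automaton for $Z$ and a flag recording red transitions. On words in $Z$, accept iff no transition, including the last, is red. ∎

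The next lemma provides all the other chains we need.

**Lemma 3.** Let $\Gamma$ be a language. Let $f$ map each word to one of its prefixes, and assume that
$$H=\{u\#v\mid u\text{ is a proper prefix of }f(uv)\}$$
is regular. Let $c(w)$ be the number of proper prefixes of $f(w)$ that lie in $\Gamma$. Then the sets $\{w\mid c(w)\le n\}$ form a uniform chain.

*Proof.* The automaton runs finite automata for $\Gamma$ and $H$, and accesses the counter after each prefix in $\Gamma$. At its first red transition it inserts $\#$ into the input of the automaton for $H$. From the initial value $n$, this happens after the $(n+1)$-th prefix in $\Gamma$. It rejects iff $\#$ was inserted and the marked word lies in $H$. This is the case iff $c(w)>n$. ∎

We call this the chain with *cost* $c$. A language is below it iff $c$ is bounded on that language. For $\Gamma=\Sigma^*$ the cost is $|f(w)|$.

### 3.2 Defining single strategies

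In the rest of this section, *definable* means first-order definable in $\mathcal U(\mathcal W)$ without parameters.

**Lemma 4.** The set of languages and the set of finite languages are definable.

*Proof.* Call $D$ a *complement* of $C$ if their only common lower bound in $\mathcal U(\mathcal W)$ is $\emptyset$ and their only common upper bound is $\Sigma^*$. Every language has a complement. We show that a uniform chain $C=(L_n)$ which is not eventually constant has none.

Choose a large $n$ and a word $w\in L_\infty\setminus L_n$. The run from $n$ on $w$ takes $n$ green transitions and later a red one. Two of these green transitions read letters of $w$ and start in the same state. So $w=xyz$, where $y$ is read along a loop that contains $d\ge1$ green transitions and precedes the first red one. Repeating the loop gives
$$xy^{i+1}z\in L_\infty\setminus L_{n+id}\qquad(i\ge0).$$
Thus $R=xyy^*z$ is contained in $L_\infty$, and meets each $L_m$ in a finite set.

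Let $C'$ be the chain whose cost is $|w|$ on $R$ and $0$ elsewhere (Lemma 3). Then $C\sqsubseteq C'$ and $C'\ne\Sigma^*$. If the only common lower bound of $C$ and $D$ is $\emptyset$, then all members of $D$ are disjoint from $L_\infty$, so $D\sqsubseteq C'$ as well. Hence $D$ is not a complement of $C$.

Finally, a language $X$ is finite iff every uniform chain below it is a language. Indeed, for infinite $X$ the uniform chain $(X\cap\Sigma^{\le n})$ is not eventually constant. ∎

### 3.3 Defining limits

Inclusion between languages says nothing about which words share a prefix. We recover some of this information from the fact that certain chains fail to be uniform.

**Definition 5.** A chain is *discrete on* a language $Y$ if the sublanguages of $Y$ below it are exactly the finite ones. Two chains *agree outside* $Y$ if the same languages disjoint from $Y$ are below them.

Both notions are definable by Lemma 4.

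**Lemma 6.** For languages $Y$ and $Z$, the following are equivalent:

1. $\lim Z\subseteq\lim Y$.
2. For every language $Z_0\subseteq Z$ and every uniform chain $C$ that is discrete on $Y$, some uniform chain $D$ is discrete on $Z_0$ and agrees with $C$ outside $Z_0$.

In particular, the relation in (1) is definable.

*Proof.* $(1)\Rightarrow(2)$. Fix an automaton for $C=(L_n)$. Singletons from $Y$ are below $C$, so $Y\subseteq L_\infty$. Let $D$ be the chain obtained by applying Lemma 2(3) to $Z_0$. It agrees with $C$ outside $Z_0$, and all finite subsets of $Z_0$ are below it. It remains to show that each language $\{w\in Z_0\mid g(w)\le n\}$ is finite.

Otherwise such a language contains some $xy^*z$ with $y\ne\varepsilon$. By Lemma 2(2), the free run along $xy^\omega$ has finitely many green transitions. By (1), $xy^\omega\in\lim Y$. As $Y$ is regular, each $xy^i$ extends to a word of $Y$ by a suffix of bounded length. Hence $Y\cap xy^*z'$ is infinite for some $z'$. The function $g$ is bounded on this language, which is therefore below $C$ by Lemma 2(1). This contradicts discreteness on $Y$.

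$(2)\Rightarrow(1)$. Suppose that (1) fails. Then some word $x_0$ has infinitely many extensions in $Z$ and none in $Y$. Choose $Z_0=xy^*z\subseteq Z$ such that $y\ne\varepsilon$ and $x$ extends $x_0$.

Let $c(w)$ count the proper prefixes of $w$ that are not prefixes of $xy^\omega$, and let $C$ be the chain with cost $c$. On $Y$ we have $c(w)\ge|w|-|x_0|$, so $C$ is discrete on $Y$. Let $e$ be the letter different from the first letter of $y$, and put $s=|z|+2$. For $j\ge s$ we have
$$c(xy^ie^j)=j-1>|z|.$$
Since $c\le|z|$ on $Z_0$, these words lie outside $Z_0$.

Assume that $D=(L_n)$ is as in (2), realized by an automaton with $t$ states. The language
$$\{xy^ie^j\mid i\ge0,\ s\le j<s+t\}$$
is disjoint from $Z_0$ and below $C$. It is therefore contained in some $L_n$.

As $D$ is discrete on $Z_0$, the language $Z_0$ is contained in $L_\infty$ but in no $L_m$. By Lemma 2(1), $g$ is unbounded on $Z_0$. By Lemma 2(2), there is an $i$ such that the run from $n$ has counter zero after $xy^i$.

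From then on the automaton is a deterministic finite automaton with $t$ states. Any state it reaches on $e^j$ with $j\ge s$ is already reached for some $j$ with $s\le j<s+t$. So $xy^ie^se^*\subseteq L_n$. This language is disjoint from $Z_0$ and below $D$, hence below $C$. But $c$ is unbounded on it, a contradiction. ∎

The minimal non-empty sets of the form $\lim Z$ are exactly the singletons $\{p\}$ with $p$ a point. We can therefore quantify over points, representing them by languages, and express $p\in\lim Y$.

If $P$ is a set of points defined by a formula, we can also express $p\in\partial P$. It holds iff every set $\lim Y$ containing $P\setminus\{p\}$ contains $p$. This is because the sets $\lim Y$ are closed and include the complements of all cylinders.

Call a language $Y$ *thin* if $\partial^j\lim Y=\emptyset$ for some $j\in\mathbb N$.

**Lemma 7.** Thinness is definable.

*Proof.* We claim that $Y$ fails to be thin iff there is an infinite language $Z$ with $\lim Z\subseteq\lim Y$ such that the set $P$ of points in $\lim Z$ satisfies $P\subseteq\partial P$. Such a $P$ is non-empty and contained in every $\partial^j\lim Y$, which gives one direction.

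Conversely, suppose that $Y$ is not thin. Let $Z_j$ be the set of prefixes of elements of $\partial^j\lim Y$, so that $\lim Z_j=\partial^j\lim Y$. We have $u\in Z_j$ iff $\partial^j\lim(u^{-1}Y)\ne\emptyset$. Thus each $Z_j$ is a union of Nerode classes of $Y$. The $Z_j$ are therefore regular, and their decreasing sequence stabilises at some $Z$.

The set $\lim Z$ is non-empty and has no isolated elements. By the pumping lemma, every cylinder meeting it contains one of its points. Hence $P\subseteq\partial P$. ∎

## 4 Interpreting arithmetic

We would like the number $k$ to be the $k$-th level of an infinitely branching tree. A regular set can cut across the levels. However, on a suitable infinitely branching subtree it is a union of levels. Forcing allows a formula to pass to such a subtree each time it introduces a set.

### 4.1 A definable forcing relation

Fix uniform chains $A,B$ and a point $r$. In this subsection these *parameters* are arbitrary.

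**Definition 8.** For a language $Y$, let $[Y]$ be the set of points that lie in $\lim Z$ for some language $Z\subseteq Y$ below $A$.

- A *region* is a set of the form $[Y]$.
- A uniform chain $C$ *bounds* a region $P$ if $P\subseteq[Y]$ for some language $Y$ below $C$.
- A *condition* is a region $T$ with $r\in T$ such that every $p\in T$ lies in $\partial P$ for some region $P\subseteq T$ bounded by $B$.

Consider an auxiliary first-order language without equality. It has one sort for regions, one for uniform chains, and three relation symbols $\Subset$, $<$ and $E$. Its sentences may use regions and chains as constants. For a condition $T$ we define:

- $T\Vdash X\Subset Y$ iff $X\cap T\subseteq Y$.
- $T\Vdash X<Y$ iff $Y\cap T\subseteq\lim Z$ for some thin $Z$, and $\emptyset\ne X\cap T'\subseteq\partial(Y\cap T')$ for every condition $T'\subseteq T$.
- $T\Vdash E(C,X,Y)$ iff no region $P\subseteq Y\cap T$ bounded by $C$ has an accumulation point in $X\cap T$.
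- $T\Vdash\varphi\wedge\psi$ iff $T\Vdash\varphi$ and $T\Vdash\psi$.
- $T\Vdash\exists x\,\varphi(x)$ iff $T\Vdash\varphi(d)$ for some $d$ of the appropriate sort.
- $T\Vdash\neg\varphi$ iff no condition $T'\subseteq T$ forces $\varphi$.

Whatever $T$ forces is forced by all conditions contained in $T$. By Section 3, from an auxiliary formula $\varphi$ we can compute a formula over $\mathcal U(\mathcal W)$ expressing "$T$ is a condition and $T\Vdash\varphi$", with $A,B,r$ among its free variables. Regions are represented by languages in this translation.

A sequence of conditions $T_0\supseteq T_1\supseteq\cdots$ is *generic* if for every sentence $\varphi$ some $T_i$ forces $\varphi$ or $\neg\varphi$. There are only countably many sentences, so every condition starts a generic sequence. The associated *generic structure* consists of all regions and all uniform chains. An atomic sentence holds in it iff some $T_i$ forces that sentence.

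**Lemma 9.** A sentence holds in the generic structure iff some $T_i$ forces it.

*Proof.* We use induction on the sentence. Only negation needs an argument. Some $T_i$ forces $\varphi$ or $\neg\varphi$. We cannot have both $T_i\Vdash\varphi$ and $T_j\Vdash\neg\varphi$, since $T_{\max(i,j)}\subseteq T_j$ would then force $\varphi$. ∎

The next lemma will allow us to quantify the parameters away.

**Lemma 10.** For any parameters, no generic structure contains regions $X_0,X_1,\dots$ with $X_{k+1}<X_k$ for all $k$.

*Proof.* Suppose otherwise. Some $T_i$ forces $X_1<X_0$. So $X_0\cap T_i\subseteq\lim Z$ for a language $Z$ with $\partial^j\lim Z=\emptyset$ for some $j\ge1$. Choose a later condition $T$ of the sequence that forces $X_{k+1}<X_k$ for all $k<j$. By induction, $X_k\cap T\subseteq\partial^k\lim Z$ for $k\le j$. Then $X_j\cap T$ is empty, which contradicts $T\Vdash X_j<X_{j-1}$. ∎

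### 4.2 Levels and finite functions

A *node* is a word in $(a^*b)^*$. Its *level* is its number of letters $b$, and $N_k$ denotes the set of nodes of level $k$. The *children* of $u$ are the nodes $ua^ib$. Every node counts as its own ancestor and descendant.

We identify the node $u$ with the point $ua^\omega$. For a set $P$ of nodes and a node $u$, we then have
$$u\in\partial P\iff P\text{ contains descendants of infinitely many children of }u.\tag{$*$}$$

Let $\nu(w)$ be the longest prefix of $w$ that is a node. The *standard parameters* are the following:

- $A$ is the chain with cost $|\nu(w)|$.
- $B$ is the chain whose cost is the length of the parent of $\nu(w)$, or $0$ if $\nu(w)=\varepsilon$.
- $r$ is the root, that is, the point $a^\omega$.

Lemma 3 applies to $A$ and $B$: the sets $H$ consist of those $u\#v$ in which $v$ contains at least one, respectively at least two, letters $b$. We use the standard parameters throughout this subsection.

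A language is below $A$ iff it meets only finitely many sets $ua^*$ with $u$ a node. Hence $[Y]$ is the set of nodes $u$ for which $Y\cap ua^*$ is infinite. This set is regular, and $[Pa^*]=P$ for every regular set $P$ of nodes. So **the regions are the regular sets of nodes**. Moreover, a chain whose cost depends only on $\nu(w)$ bounds a region iff its cost is bounded on that region.

In particular, $B$ bounds $P$ iff the nodes of $P$ have only finitely many parents. For such $P$, we have $u\in\partial P$ iff infinitely many children of $u$ lie in $P$. So **the conditions are the regular sets $T$ of nodes that contain the root and in which every node has infinitely many children in $T$**. Every node of a condition has descendants in that condition on all later levels.

**Lemma 11.** For every condition $T$ and region $X$, there are a condition $T'\subseteq T$ and a set $S\subseteq\mathbb N$ such that $X\cap T'=T'\cap\bigcup_{k\in S}N_k$.

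*Proof.* Take a deterministic finite automaton whose state determines membership in both $T$ and $X$. Let $s$ be a state reached by a node of $T$. That node has infinitely many children in $T$. So we can choose a state $s^+$, indicating membership in $T$, such that
$$I_s=\{i\mid a^ib\text{ leads from $s$ to }s^+\}$$
is infinite.

Let $T'$ be the least set that contains the root and, with each node $u$ reaching a state $s$, all $ua^ib$ with $i\in I_s$. It is regular, since an automaton can remember the state at the most recent node. It is thus a condition contained in $T$. All its nodes of a given level reach the same state, so either all or none of them lie in $X$. ∎

Call a generic sequence *levelled* if for every region $X$ some $T_i$ satisfies the conclusion of Lemma 11. There are countably many regions, so every condition starts a levelled generic sequence. Fix such a sequence.

All later conditions in the sequence satisfy the conclusion with the same set $S$. This set is unique, because conditions meet every level, and we denote it by $S(X)$. In the generic structure, $X\Subset Y$ holds iff $S(X)\subseteq S(Y)$.

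Let $\mathrm{Num}(X)$ say that $X$ is an atom of the preorder $\Subset$, and let $X\approx Y$ abbreviate $X\Subset Y\wedge Y\Subset X$. Since $S(\emptyset)=\emptyset$ and $S(N_k)=\{k\}$, the formula $\mathrm{Num}(X)$ holds iff $S(X)$ is a singleton $\{k\}$. In that case $X\cap T_i=N_k\cap T_i$ for all large $i$. So $X$ and $N_k$ are interchangeable in atomic sentences, and we write $k$ for either.

**Lemma 12.** In the structure given by a levelled generic sequence:

1. The relation $<$ is the usual order on numbers.
2. Let $F:\mathbb N\to\mathbb N$ have finite support and satisfy $F(m)\le m$ for all $m$. There is a uniform chain $C_F$ such that, for all $k<m$, $E(C_F,k,m)$ holds iff $k<F(m)$.

*Proof.* (1) The set $\lim N_ma^*$ consists of the nodes of level at most $m$. By $(*)$, each application of $\partial$ removes the last level, so $N_ma^*$ is thin. Also by $(*)$, for every condition $T'$ we have $\emptyset\neq N_k\cap T'\subseteq\partial(N_m\cap T')$ iff $k<m$.

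(2) For a word $w$ with $m$ letters $b$, let $f(w)$ be the ancestor of $\nu(w)$ on level $F(m)$. A word $u$ is a proper prefix of $f(uv)$ iff $|u|_b<F(|uv|_b)$. This is a regular property of $u\#v$, because $F$ has finite support. Let $C_F$ be the chain with cost $|f(w)|$.

Suppose that $k<F(m)$, and that a region $P\subseteq N_m$ accumulates at a node of level $k$. By $(*)$, the nodes of $P$ have infinitely many ancestors on level $k+1$, and hence on level $F(m)$. So the cost is unbounded on $P$. Thus every condition forces $E(C_F,N_k,N_m)$.

Suppose that $F(m)\le k<m$, and let $T$ be any condition. Choose $u\in N_k\cap T$, and let $P$ be the set of descendants of $u$ in $N_m\cap T$. This is a region, it accumulates at $u$, and the cost is constant on it. Thus no condition forces $E(C_F,N_k,N_m)$. ∎

**Lemma 13.** There are auxiliary formulas $\mathrm{Add}$ and $\mathrm{Mul}$, without constants, that define addition and multiplication of numbers in every structure given by a levelled generic sequence.

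*Proof.* For any uniform chain $C$, let $C(m)$ be the least number $k$ with $\neg E(C,k,m)$, if there is one. By Lemma 12, $C_F(m)=F(m)$ whenever $F(m)<m$. Three chains and two numbers *code* the finite relation
$$\{(C_1(m),C_2(m),C_3(m))\mid m_0\le m<m_1,\text{ all three values defined}\}.$$

Every finite $R\subseteq\mathbb N^3$ has a code. Choose $m_0$ larger than all entries of $R$, and list $R$ as the triples $(F_1(m),F_2(m),F_3(m))$ for $m_0\le m<m_1$. Extend each $F_i$ by zero, and take $C_i=C_{F_i}$.

Auxiliary formulas can therefore quantify over finite ternary relations. Zero and predecessor are definable from $<$. Let $\mathrm{Add}$ say that a given triple belongs to a finite relation $R$ in which each triple is of the form $(x,0,x)$, or of the form $(x,y+1,z+1)$ with $(x,y,z)\in R$. Define $\mathrm{Mul}$ in the same way, using the forms $(x,0,0)$ and $(x,y+1,z+x)$. Both definitions are correct by induction on the second coordinate. ∎

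### 4.3 The lower bound

**Theorem 14.** The first-order theory of $(\mathcal U(\mathcal W),\sqsubseteq)$ is many-one equivalent to true arithmetic.

*Proof.* Code parameterized automata by numbers. Inclusion of regular languages is decidable, so both "realizes a chain" and $\sqsubseteq$ are arithmetical relations. This reduces the theory to true arithmetic.

For the converse, let $\mathrm{Ax}$ be the auxiliary sentence stating that $\approx$ is a congruence on $\mathrm{Num}$ for $<$, $\mathrm{Add}$ and $\mathrm{Mul}$, and that the quotient is a model of $\mathrm{PA}^-$. For an arithmetical formula $\varphi$, let $\varphi^*$ be its translation to this quotient. Given a sentence $\varphi$, we compute the sentence over $\mathcal U(\mathcal W)$ that says:

> There are parameters $A,B,r$ and a condition $T$ such that $T\Vdash\mathrm{Ax}\wedge\varphi^*$.

Suppose that $\varphi$ is true. Take the standard parameters, and a levelled generic sequence starting with the set of all nodes. By Lemmas 12 and 13 the quotient is $\mathbb N$, so $\mathrm{Ax}\wedge\varphi^*$ holds. By Lemma 9, some condition forces it.

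Suppose conversely that, for some parameters, a condition forces $\mathrm{Ax}\wedge\varphi^*$. Start a generic sequence with that condition. By Lemma 9, the quotient is a model of $\mathrm{PA}^-$ satisfying $\varphi$. By Lemma 10, it has no infinite descending sequence. It is therefore isomorphic to $\mathbb N$, and $\varphi$ is true. ∎

In the decision problems of [2], the question is fixed and the automata are the input. The lower bound also holds in that form.

**Corollary 15.** For every arithmetical set $Q\subseteq\mathbb N$ there is a first-order formula $\theta$ with four free variables such that $Q$ many-one reduces to the following problem: given four parameterized automata realizing chains in $\mathcal W$, decide whether these chains satisfy $\theta$ in $\mathcal U(\mathcal W)$.

*Proof.* Let $\varphi(x)$ define $Q$. Let $\theta(A,B,r,Y)$ say that some condition forces $\varphi^*([Y])$. Map $k$ to the standard parameters, with $r$ represented by $a^*$, together with $Y=N_ka^*$. Every condition starts a levelled generic sequence, in whose structure $[Y]$ is the number $k$. By Lemmas 9, 12 and 13, $\theta$ holds iff $k\in Q$. ∎

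The spelling game has a dominant strategy, but the same order occurs in a game where chains are really needed. Let $\mathcal H$ have the spelling phase of $\mathcal W$, followed by the *Help-me?* game of [2, Example 1]. At $q$, the protagonist either takes payoff $1$ or asks for help. If she asks, the antagonist either grants payoff $2$ or returns to $q$. This is the variant with an extra loop from [2, Section 3.2], except that the antagonist loops with two letters instead of one.

**Corollary 16.** Let $\sigma$ be the strategy in $\mathcal H$ that asks once after every word and then takes payoff $1$. The first-order theory of $(\mathcal U(\mathcal H),\sqsubseteq,\sigma)$ is many-one equivalent to true arithmetic.

*Proof.* A strategy that asks a second time after some word is not below $\sigma$, since the antagonist may grant exactly the second request. So the strategies below $\sigma$ are those that ask at most once. They are ordered by inclusion of the sets of words after which they ask.

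An automaton for a chain of such strategies yields an automaton for $\mathcal W$ by keeping only its first move at $q$. Conversely, an automaton for $\mathcal W$ can be extended to take payoff $1$ at the second visit to $q$. Thus the uniform chains below $\sigma$ form a copy of $\mathcal U(\mathcal W)$, and Theorem 14 gives the lower bound. The upper bound follows as before, since dominance between finite memory strategies is decidable [2, Section 4.3]. ∎

## 5 Decidable cases

We first restrict the quantifiers to single strategies.

**Theorem 17.** The following problem is decidable. The input consists of a generalised safety/reachability game, parameterized automata realizing uniform chains in it, and a first-order sentence over $\sqsubseteq$ that uses these chains as constants and whose quantifiers range over finite memory strategies. The question is whether the sentence holds.

*Proof.* Let $V$ be the vertex set. Represent a strategy $\tau$ by the set of all words $h\,\tau(h)\in V^*$. This set is regular iff $\tau$ has finite memory.

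As in [2, Section 4.1], $\tau\not\preceq\sigma$ holds iff there is a *witness* $(\rho,\rho')$. This is a pair of plays, consistent with $\tau$ and $\sigma$ respectively, whose longest common prefix ends in a vertex of the protagonist, and such that $\rho$ pays more than $\rho'$. The existence of a witness is expressible in MSO.

Let $C=(\sigma_n)$ be one of the given chains. We construct an MSO formula expressing $\tau\not\sqsubseteq C$ for regular $\tau$. As $C$ is increasing, this means that $\tau\not\preceq\sigma_n$ for infinitely many $n$.

Let $H_\tau$ be the set of histories $u$ with two properties. First, the last transition of the free run on $u$ is green. Second, there is a witness $(\rho,\rho')$ in which $\rho'$ extends $u$ and follows the automaton, with the counter treated as positive before that transition and as zero from that transition on.

Along the second play of a witness, the run from $n$ either is the free run or has a first red transition after exactly $n$ green ones. Hence $\tau\not\sqsubseteq C$ iff one of the following holds:

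1. There is a witness in which $\rho'$ follows the free run, and this run has finitely many green transitions.
2. The number of green transitions of the free run is unbounded on $H_\tau$.

Statement (1) is expressible in MSO, and $H_\tau$ is MSO-definable from $\tau$. For regular $\tau$, the set $H_\tau$ is thus regular. In that case (2) is equivalent to the existence of a play whose free run has infinitely many green transitions and all of whose prefixes extend to members of $H_\tau$. Indeed, such a play clearly gives (2). Conversely, a member of $H_\tau$ with enough green transitions contains a loop with a green transition in the product with an automaton for $H_\tau$, and we repeat this loop forever. The existence of such a play is expressible in MSO.

The remaining atomic formulas have a constant $C$ on the left. We replace $C\sqsubseteq x$ by $\forall\tau\,(\tau\sqsubseteq C\to\tau\sqsubseteq x)$.

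Now translate the quantifiers into MSO quantifiers over all strategies. By induction, the translation is correct on regular assignments: if an existential formula with regular parameters has a solution, then by (R1) it has a regular one. Finally, (R1) decides the translated sentence. ∎

In the spelling game, widening the range of the quantifiers also restores decidability.

**Proposition 18.** The first-order theory of all chains of finite memory strategies in $\mathcal W$, ordered by $\sqsubseteq$, is decidable.

*Proof.* The regular languages below a chain form an ideal of the Boolean algebra $\mathcal R$ of regular languages over $\Sigma$. As $\mathcal R$ is countable, every ideal arises in this way. The order $\sqsubseteq$ is inclusion of ideals.

We recall the isomorphism type of $\mathcal R$ (cf. [13]). Call an element of a Boolean algebra *finite* if it belongs to every ideal containing all atoms. Let $\chi$ say that the algebra is atomic, that $1$ is infinite, and that every infinite element splits into two infinite ones. By the pumping lemma, $\mathcal R$ satisfies $\chi$.

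In a model of $\chi$, every infinite element also splits into any prescribed finite number of atoms and an infinite rest. A back-and-forth construction matching elements of equal size therefore shows that all countable models of $\chi$ are isomorphic. Hence a sentence $\psi$ about ideals holds in $\mathcal R$ iff $\chi\to\psi$ holds in all countable Boolean algebras. This is decidable by (R2). ∎

Finally, the second letter is necessary.

**Proposition 19.** Let $\mathcal W_1$ be the spelling game with the vertex $b$ removed. The first-order theory of $\mathcal U(\mathcal W_1)$ is decidable.

*Proof.* Let an automaton with $t$ states realize a chain $(L_n)$ of subsets of $a^*$. From any initial value, the counter is eventually constant along $a^\omega$. So each $L_n$ is ultimately periodic with period dividing $t!$. There are finitely many such sets up to finite differences. Hence there is an $n_0$ such that $L_n\setminus L_{n_0}$ is finite for all $n$.

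A regular language $X$ is then below the chain iff $X\subseteq L_\infty$ and $X\setminus L_{n_0}$ is finite. Conversely, every pair $Y\subseteq Y'$ of regular languages describes a uniform chain in this way, namely $(Y\cup\{w\in Y'\mid |w|\le n\})_n$. Thus $\mathcal U(\mathcal W_1)$ is interpretable in the regular subsets of $a^*$ with inclusion and finiteness. That theory is decidable by (R1), as at the end of the proof of Theorem 17. ∎

## 6 Conclusions and outlook

The decidability of dominance between uniform chains extends to arbitrary first-order quantification over finite memory strategies. It does not extend to quantification over uniform chains, even in one fixed win/lose game. In that game the restriction to uniform chains is itself the cause, since the order of all chains of finite memory strategies has a decidable theory.

We made no attempt to minimise the quantifier alternation of our formulas, and the least undecidable prefix class remains open. In particular, we do not claim that a specific question such as maximality is undecidable. It also remains to classify the games whose uniform chains have a decidable theory. Theorem 14 and Proposition 19 suggest that an important factor is whether the antagonist can branch inside a strongly connected component.
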